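# The Memory Complexity of Sample-Optimal Quantum State Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning a $d$-dimensional state of rank $r$, or close to rank $r$, to trace distance $\epsilon$ takes $\Theta(dr/\epsilon^2)$ samples. We ask how many qubits a streaming algorithm must keep to attain this sample complexity. For states whose distance from rank $r$ is at most a small constant times $\epsilon$, we show that the answer is $1+r^4/d^2+r^2\epsilon$, up to factors polylogarithmic in $d/\epsilon$. More generally, if the eigenvalues beyond the largest $r$ have total weight at most $\eta$, then about $r^4/d^2+r^2\eta$ qubits are necessary, and about $r^2\epsilon^{4/3}$ more are sufficient. Earlier sample-optimal algorithms store at least $r^2$ qubits, even at exact rank $r$. Our algorithm replaces the growing Young diagram of streaming Schur sampling by a fixed square one. Our lower bound allows adaptive measurements, unlimited classical memory, and a quantum memory that stays coherent throughout the stream.

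## I. Introduction

Sample-optimal quantum state tomography requires joint measurements on many samples. When the samples arrive one at a time, such measurements require quantum memory. Hu, Cervero-Martín, Theil, Mančinska and Tomamichel [1] proposed to minimize this memory subject to optimal sample complexity. They showed that $O(dr\ln(d/\epsilon))$ qubits suffice to learn a rank-$r$ state on $\mathbb C^d$ to trace distance $\epsilon$ from $O(dr/\epsilon^2)$ samples. A recent algorithm of Nayak and Zhou [2] needs only $O(r^2\ln d)$ qubits. Neither work determines the minimum.

We find that the minimum depends on a parameter that does not affect the sample complexity. Let $\mathcal D(d,r,\eta)$ be the set of states on $\mathbb C^d$ whose eigenvalues beyond the $r$ largest sum to at most $\eta$. We call $\eta$ the *tail weight*. The case $\eta=0$ is exact rank at most $r$, while $\eta>0$ includes low-rank states prepared with noise. We consider $0\le\eta\le c_0\epsilon$ for a small absolute constant $c_0$. Throughout this range the optimal sample complexity is $\Theta(dr/\epsilon^2)$, by Theorem 8 below and the lower bound of [3].

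Fix a sufficiently large constant $C_0$. Let $\mathrm{MC}^*(\epsilon,d,r,\eta)$ be the least number of memory qubits with which a streaming algorithm, given $C_0dr/\epsilon^2$ samples, learns every state in $\mathcal D(d,r,\eta)$ to trace distance $\epsilon$ with probability at least $2/3$. Our main result, Theorem 15, is

$$\mathrm{MC}^*=\Omega\left(\frac{r^4/d^2+r^2\eta}{\ln^4(d/\epsilon)}\right),\qquad \mathrm{MC}^*=O\left(\Big(\frac{r^4}{d^2}+r^2\eta+r^2\epsilon^{4/3}+\ln\frac d\epsilon\Big)\ln d\right).\tag{1}$$

Write $\tilde O,\tilde\Omega,\tilde\Theta$ for bounds up to factors polylogarithmic in $d/\epsilon$. For states that have rank $r$ up to the target accuracy, (1) gives

$$\mathrm{MC}^*(\epsilon,d,r,c_0\epsilon)=\tilde\Theta\Big(1+\frac{r^4}{d^2}+r^2\epsilon\Big)\tag{2}$$

for every dimension, every rank and every sufficiently small $\epsilon$. The two bounds in (1) also match whenever $\epsilon^{4/3}=O(\eta+r^2/d^2+1/r^2)$. For exact rank outside that range we improve the upper bound but do not prove it optimal.

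The term $r^4/d^2$ is the cost of learning the state inside its principal subspace. The term $r^2\eta$ is the cost of learning that subspace. The latter task needs coherence across about $r^2$ samples, but only the samples that fall outside the current estimate of the subspace have to occupy memory.

Section II compares these bounds with earlier work and fixes the model. Sections III and IV collect the representation theory and the measurement that we use. Section V gives the algorithm, Section VI the lower bound, and Section VII the remaining questions.

## II. Comparison with previous work

| Strategy | States | Memory at $O(dr/\epsilon^2)$ samples |
|---|---|---|
| Fully coherent [4, 5] | rank $r$ | $O(dr\epsilon^{-2}\ln d)$ |
| Streaming Schur sampling [1] | rank $r$ | $O(dr\ln(d/\epsilon))$ |
| $r^2$-coherent [2] | rank $r$ | $O(r^2\ln d)$ |
| **This work, upper bound** | rank $r$ | $\tilde O(1+r^4/d^2+r^2\epsilon^{4/3})$ |
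| **This work, lower bound** | rank $r$ | $\tilde\Omega(1+r^4/d^2)$ |
| **This work, both bounds** | tail weight $\epsilon^{4/3}\le\eta\le c_0\epsilon$ | $\tilde\Theta(1+r^4/d^2+r^2\eta)$ |

*Table I. Quantum memory of sample-optimal tomography in trace distance.*

### A. Fully coherent strategies

The algorithms of [4, 5] measure all samples at once in the Schur basis. In [1] this measurement is performed in a stream: each sample is merged into the stored irreducible representation by a Clebsch–Gordan transform. The Young diagram gains one box per sample, and the stored representation eventually needs about $dr$ qubits.

### B. $t$-coherent strategies

A $t$-coherent algorithm measures $t$ samples at a time and keeps no quantum state between batches. Chen, Li and Liu [6] began the study of this tradeoff. At full rank it was settled by the algorithms of [7, 8] and the lower bound of [9]. For rank $r$, Nayak and Zhou [2] proved that the sample complexity is $\Theta\big(\frac{dr}{\epsilon^2}\max\{1,r/\sqrt t\}\big)$. Sample optimality therefore requires joint measurements on $\Omega(r^2)$ samples.

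This is not a memory lower bound, and (1) shows that it cannot be turned into one. For example, at exact rank $r=\sqrt d$ and $\epsilon=1/r$, the memory is $\tilde O(d^{3/2})$ in [1], $\tilde O(d)$ in [2], and $\tilde O(d^{1/3})$ here.

### C. Strategies with persistent memory

Lower bounds against a persistent memory are known for Pauli estimation, purity testing and stabilizer problems [10–12]. They mainly concern memories no larger than one sample. We know of no published lower bound for tomography in which the memory can hold many samples and is never reset.

### D. Our setup and advantage

A *streaming algorithm with $S\ge1$ qubits* holds a register $\mathsf M$ of dimension $2^S$. On receiving a sample it applies an instrument from $\mathsf M\otimes\mathbb C^d$ to $\mathsf M$ with finitely many outcomes. The instrument may depend on all previous outcomes. After $n$ samples, the estimate is computed from the transcript of outcomes. As in [1], classical memory is free. Counting the current sample and the workspace, as [1] does, adds only $O(\ln d)$ qubits (Appendix B).

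There are two new ingredients. The first is a register with a fixed square Young diagram. It tracks a subspace, much as Oja's classical algorithm does [13], through repeated interactions that recall density matrix exponentiation [14]. The second is a way to replace the quantum correlation across a cut of the stream by a classical record, by measuring a small random fraction of the purifying systems. It draws on the ideas of conditioning on measurements [15] and of sampling a quantum population [16]. Standard ingredients are credited where they are used.

## III. Preliminaries

### A. Norms and filters

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. The trace distance is $T(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Information is measured in nats, and $d\ge2$.

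A *sample* of a subnormalized state $\tau$ is present with probability $\operatorname{Tr}\tau$, in the state $\tau/\operatorname{Tr}\tau$. Otherwise it is known to be absent. For a known contraction $F$, the two-outcome measurement with accepting Kraus operator $F$ turns a sample of $\rho$ into a sample of $F\rho F^\dagger$. We call this *filtering by $F$*.

### B. Young diagrams and Schur–Weyl duality

Let $\Pi_\lambda$ project onto the summand $\mathcal P_\lambda\otimes\mathcal Q_\lambda$ of $(\mathbb C^d)^{\otimes a}\cong\bigoplus_{\lambda\vdash a}\mathcal P_\lambda\otimes\mathcal Q_\lambda$, where $\mathcal Q_\lambda$ is an irreducible representation of $GL(d)$. Let $h(\lambda)$ be the number of rows of $\lambda$. The *content* of a box is its column index minus its row index.

For a $d\times d$ matrix $X$, let $J(X)=\sum_iX_i$ be the sum of its actions on the tensor factors. This operator commutes with $\Pi_\lambda$ and acts only on $\mathcal Q_\lambda$. Put $J_{xy}=J(|x\rangle\langle y|)$. The *one-body matrix* $N$ of a state $\omega$ is defined by $\operatorname{Tr}(XN)=\operatorname{Tr}(\omega J(X))$. It is the sum of the one-qudit marginals.

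We use four standard facts [17, 18].

- **(F1)** For a unit vector $v$, we have $0\preceq J(|v\rangle\langle v|)\preceq\lambda_1I$ on $\mathcal Q_\lambda$.
- **(F2)** If a vector lies in the range of $\Pi_\lambda$, its marginal on any subset of the factors is supported on diagrams contained in $\lambda$.
- **(F3)** The operator $\sum_{x,y}J_{yx}\otimes|x\rangle\langle y|$ acts on the Clebsch–Gordan summand $\mathcal Q_{\lambda+\square}$ of $\mathcal Q_\lambda\otimes\mathbb C^d$ as the content of the added box.
- **(F4)** If $G\in\mathbb C^{d\times h}$ has independent standard complex Gaussian entries, then $\mathbb E(GG^\dagger)^{\otimes a}=\sum_\lambda\prod_{\square\in\lambda}(h+\mathrm{content}(\square))\,\Pi_\lambda$.

**Lemma 1.** *Measure $\{\Pi_\lambda\}$ on the present qudits among $b$ samples of $\tau$. For every integer $j\ge1$,*

$$\Pr[h(\lambda)\ge j]\le\Big(\frac{e^2b\operatorname{Tr}\tau}{j^2}\Big)^j,\qquad \Pr[\lambda_1\ge j]\le\Big(\frac{e^2b(1+j\|\tau\|)}{j^2}\Big)^j .$$

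The proof is in Appendix A.

## IV. POVM construction

One measurement serves both the algorithm and the lower bound. It is a Gaussian form of the quasi-purified measurement of [8], and a Gaussian joint measurement also underlies [2]. We derive the properties that we need.

**Definition 2.** The *Gaussian measurement* on $a$ qudits first measures $\lambda$. With $h=h(\lambda)$, it then applies the POVM

$$M_\lambda(\mathrm dG)=c_\lambda^{-1}\,\Pi_\lambda(GG^\dagger)^{\otimes a}\,\gamma_h(\mathrm dG)$$

and outputs $Z=GG^\dagger-hI$. Here $\gamma_h$ is the standard Gaussian measure on $\mathbb C^{d\times h}$, and $c_\lambda>0$ is the coefficient of $\Pi_\lambda$ in (F4). For $a=0$ the output is $Z=0$.

Since $M_\lambda$ acts trivially on $\mathcal P_\lambda$, it is also a POVM on $\mathcal Q_\lambda$.

**Lemma 3.** *For Hermitian $X$ with $\|X\|\le\frac12$,*

$$\int e^{\operatorname{Tr}XZ}M_\lambda(\mathrm dG)=\Big(\frac{e^{-\operatorname{Tr}X}}{\det(I-X)}\Big)^{h}\,\Pi_\lambda\big((I-X)^{-1}\big)^{\otimes a},\tag{3}$$

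*and the scalar prefactor is at most $e^{h\|X\|_2^2}$. For every input state, $\mathbb EZ$ is its one-body matrix. For every Hermitian $X$,*

$$\int(\operatorname{Tr}XZ)^2M_\lambda(\mathrm dG)=\Pi_\lambda\big(h\|X\|_2^2I+J(X^2)+J(X)^2\big).\tag{4}$$

*Proof.* Substitute $G=(I-X)^{-1/2}G'$. The Jacobian is $\det(I-X)^{-h}$, and tensor powers commute with $\Pi_\lambda$, so (F4) gives (3). The bound on the prefactor follows from $-x-\ln(1-x)\le x^2$ for $|x|\le\frac12$. The two moments are the first- and second-order terms of (3), using $((I-X)^{-1})^{\otimes a}=\exp J(X+X^2/2+\cdots)$. ∎

**Lemma 4.** *Let $\tau$ be a subnormalized state on $\mathbb C^D$ with $\|\tau\|\le p$ and $b\operatorname{Tr}\tau\le s$, where $s\ge1$. Split $n$ samples into batches of $b$, apply the Gaussian measurement to each batch, and let $\hat\tau$ be the sum of the outputs divided by $n$. If $0<\beta\le p$, $u\ge0$ and*

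$$n\ge C(D+u)\,\frac{p+\sqrt s/b}{\beta^2},$$

*then $\|\hat\tau-\tau\|\le\beta$ with probability at least $1-e^{-u}$.*

*Proof.* Fix a unit vector $v$, put $p_v=\langle v|\tau|v\rangle$, and let $|x|\le\frac14$. In one batch, $\lambda$ and $j=J(|v\rangle\langle v|)$ are jointly measurable, and $j$ is binomial with parameters $b,p_v$. By (3) and Cauchy–Schwarz,

$$\mathbb Ee^{x\langle v|Z|v\rangle}\le\big(\mathbb Ee^{2hx^2}\big)^{1/2}\big(\mathbb E(1-x)^{-2j}\big)^{1/2}.$$

Lemma 1 gives $\Pr[h\ge i]\le e^{-i}$ for $i\ge e^{3/2}\sqrt s$. The first factor is therefore at most $e^{C\sqrt s\,x^2}$. The second is at most $e^{bp_v(x+Cx^2)}$. With $V=p+\sqrt s/b$, independence of the batches gives

$$\mathbb E\exp\big(xn\langle v|(\hat\tau-\tau)|v\rangle\big)\le e^{CnVx^2}.$$

Taking $x=\pm c\beta/V$ shows that $|\langle v|(\hat\tau-\tau)|v\rangle|>\beta/2$ with probability at most $2e^{-cn\beta^2/V}$. A union bound over a $\frac14$-net of the unit sphere, of size at most $9^{2D}$, completes the proof. ∎

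## V. A streaming algorithm for quantum state tomography

Fix $\rho\in\mathcal D(d,r,\eta)$, an integer $1\le s\le r^2$, and a number $0<w\le\frac14$ with $w\ge\eta$. Put

$$\kappa=r/\sqrt s,\qquad \mu=w/r.$$

The memory will be $\tilde O(s)$ qubits. The algorithm first finds a subspace that carries all but $O(w)$ of the weight of $\rho$. It then estimates the block of $\rho$ inside that subspace and the block joining the subspace to its complement.

### A. A coarse estimate

We refine the estimate one spectral scale at a time, as in adaptive single-copy tomography [19, 20].

**Lemma 5.** *With $O(\kappa dr/w)$ samples one can find, with probability at least $0.97$, a matrix $\sigma$ such that*

$$\tfrac12(\rho+\mu I)\preceq\sigma\preceq2(\rho+\mu I).\tag{5}$$

*The procedure measures filtered batches. As long as its previous steps have succeeded, each batch contains at most $5s$ present qudits in expectation.*

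*Proof.* Let $\mu_j=2^j\mu$. We construct $\sigma_j$ satisfying (5) with $\mu_j$ in place of $\mu$, by downward induction on $j$. For the least $j$ with $\mu_j\ge1$, take $\sigma_j=\mu_jI$.

Given $\sigma_{j+1}$, write $\nu=\mu_j<1$. Then $\sigma_{j+1}\succeq\nu I$ and $\frac12(\rho+\nu I)\preceq\sigma_{j+1}\preceq4(\rho+\nu I)$. Filter by the contraction $F=\sqrt\nu\,\sigma_{j+1}^{-1/2}$. The filtered state $\tau=F\rho F$ satisfies $\|\tau\|\le2\nu$ and

$$\operatorname{Tr}\tau\le2\nu\operatorname{Tr}\big[\rho(\rho+\nu I)^{-1}\big]\le2(r\nu+\eta)\le4r\nu .$$

Take $b=\lceil s/(r\nu)\rceil\le2d/\nu$. Then $b\operatorname{Tr}\tau\le5s$ and $\sqrt s/b\le\kappa\nu$. By Lemma 4, $O((d+j)\kappa/\nu)$ samples give $\|\hat\tau-\tau\|\le\nu/8$, except with probability $e^{-j-4}$.

Set $\sigma_j=F^{-1}\hat\tau F^{-1}+\nu I$. Then

$$\pm(\sigma_j-\rho-\nu I)\preceq\tfrac18\sigma_{j+1}\preceq\tfrac12(\rho+\nu I),$$

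which completes the induction. The failure probabilities sum to less than $0.03$. The sample counts sum to $O(d\kappa/\mu)$. ∎

Assume (5) from now on. Let $m=\min\{2r,d\}$, let $P$ project onto the top $m$ eigenvectors of $\sigma$, and let $Q=I-P$. Define

$$F=(I+rP\sigma P)^{-1/2},\qquad\tau=F\rho F,\qquad\tau_P=P\tau P,\qquad B=Q\tau P .$$

Then $Q\tau Q=Q\rho Q$, and

$$\|\tau\|\le\frac2r,\qquad\|Q\tau Q\|\le\frac{8w}r,\qquad\operatorname{Tr}Q\tau\le9w,\qquad\|B\|_2^2\le\frac{18w}r,\qquad\|PF^{-1}\|_2^2\le5r.\tag{6}$$

To check these bounds, note that the $(2r+1)$-st eigenvalue of $\rho$, if it exists, is at most $\eta/r\le\mu$. Hence $\|Q\sigma Q\|\le4\mu$, and the first two bounds follow from $\tau\preceq2F\sigma F$. By interlacing, $Q\rho Q$ has tail weight at most $\eta$, so its trace is at most $8r\mu+\eta\le9w$. Next, $\|B\|_2^2\le\|\tau\|\operatorname{Tr}Q\tau$. Finally, $\|PF^{-1}\|_2^2=m+r\operatorname{Tr}P\sigma\le2r+2r(1+2w)$.

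### B. The square register

Suppose that $d>2r$, so that $m=2r$. Choose a basis whose first $m$ vectors $e_1,\dots,e_m$ span the range of $P$. Let $\Lambda$ be the $m\times m$ Young diagram. Only two boxes can be added to it, and their contents are $m$ and $-m$. By (F3),

$$U=\frac1m\sum_{x,y}J_{yx}\otimes|x\rangle\langle y|$$

is therefore a Hermitian unitary on $\mathcal Q_\Lambda\otimes\mathbb C^d$. It commutes with $J(X)\otimes I+I\otimes X$ for every $X$. Let $v_0\propto(e_1\wedge\dots\wedge e_m)^{\otimes m}$ be the highest weight vector of $\mathcal Q_\Lambda$. Its one-body matrix is $mP$.

> **Algorithm 1: One run of the square register**
>
> **Input:** $t\le r^2$ samples of $\tau$.
>
> 1. Prepare $v_0\in\mathcal Q_\Lambda$.
> 2. For each present sample, apply $U$ to the register and the sample, then discard the sample.
> 3. Measure the register with $M_\Lambda$ and return $QZP$.

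The next lemma says that the mean of the output grows linearly in $t$, while its second moment is bounded independently of $t$. Operators supported on $P$ are regarded as acting on its range.

**Lemma 6.** *Let $A=\sum_{i=0}^{t-1}(P-\tau_P/m)^i$. The output of Algorithm 1 satisfies*

$$\|\mathbb E\,QZP-BA\|_2\le33\,tw/\sqrt r,\qquad\mathbb E\|QZP\|_2^2\le8dr^2 .$$

*Proof.* Let $\omega_i$ be the register state after $i$ samples, and let $N_i$ be its one-body matrix. Put $\Xi_i=\omega_i\otimes\tau$, and let $\tau_i'=\operatorname{Tr}_{\rm reg}[U\Xi_iU]$ be the discarded state. The commutation property of $U$ gives the conservation law

$$N_{i+1}+\tau_i'=N_i+\tau.\tag{7}$$

Since $QN_0Q=0$, it follows that $QN_iQ+\sum_{j<i}Q\tau_j'Q=i\,Q\tau Q$. All terms are positive. By (6), for $i\le t$,

$$\|QN_iQ\|\le\frac{8tw}r,\qquad\operatorname{Tr}QN_i\le9tw,\qquad\Big\|\sum_{j<t}Q\tau_j'Q\Big\|\le\frac{8tw}r.\tag{8}$$

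From the definition of $U$ we have $\operatorname{Tr}_{\rm reg}[U\Xi_i]=N_i\tau/m$. Thus $\tau_i'=N_i\tau/m+E_i$, where $E_i=\operatorname{Tr}_{\rm reg}[U\Xi_i(U-I)]$. For $K_i=QN_iP$, equation (7) becomes

$$K_{i+1}=K_i(P-\tau_P/m)+B-QN_iQB/m-QE_iP,\qquad K_0=0 .$$

With the contractions $D_i=(P-\tau_P/m)^{t-1-i}$, its solution is

$$K_t=BA-\sum_{i<t}\frac{QN_iQB}mD_i-\sum_{i<t}QE_iPD_i.\tag{9}$$

By (6), (8) and $t\le r^2$, each term of the first sum has Frobenius norm at most $4w\sqrt{18w/r}\le9w/\sqrt r$.

For the second sum, purify $\Xi_i$ to a subnormalized vector $\psi_i$. Regard $\phi_i=QU\psi_i$ and $\chi_i=(U-I)\psi_i$ as matrices with rows indexed by the sample. Then

$$QE_i=\phi_i\chi_i^\dagger,\qquad\phi_i\phi_i^\dagger=Q\tau_i'Q,\qquad\|\chi_i\|_2^2=\operatorname{Tr}[\Xi_i(2I-2U)]=2\operatorname{Tr}H_i\tau,$$

where $H_i=I-N_i/m$. By (F1), $0\preceq H_i\preceq I$. Since $\operatorname{Tr}N_i=m^2$, we have $\operatorname{Tr}PH_i=\operatorname{Tr}QN_i/m\le9tw/(2r)$. The inequality $\tau\preceq2(P\tau P+Q\tau Q)$ now gives

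$$\operatorname{Tr}H_i\tau\le2\Big(\frac2r\cdot\frac{9tw}{2r}+9w\Big)\le36w .$$

Write the second sum in (9) as the block row $(\phi_0,\dots,\phi_{t-1})$ times the block column with entries $\chi_i^\dagger PD_i$. By (8), its Frobenius norm is at most $\sqrt{8tw/r}\,\sqrt{72tw}=24tw/\sqrt r$. Since $\mathbb E\,QZP=K_t$, the first claim follows.

For the second claim, sum (4) over the $2m(d-m)$ matrices

$$X=\frac{|x\rangle\langle y|+|y\rangle\langle x|}{\sqrt2},\qquad X=\frac{\mathrm i|x\rangle\langle y|-\mathrm i|y\rangle\langle x|}{\sqrt2},\qquad y\le m<x .$$

The left side has expectation $2\mathbb E\|QZP\|_2^2$. On the right, the terms $h\|X\|_2^2$ sum to at most $2dm^2$. The terms $J(X^2)$ sum to at most $dm^2I$, because $\sum X^2\preceq dI$. Finally, $U^2=I$ implies $\sum_yJ_{yx}J_{xy}=m^2I$ for each $x$, so

$$\sum_XJ(X)^2\preceq\sum_{x,y}J_{yx}J_{xy}=dm^2I .$$

Hence $\mathbb E\|QZP\|_2^2\le2dm^2=8dr^2$. ∎

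Although $\mathcal Q_\Lambda$ is large, the register stays close to a small subspace. Let $\mathcal V_q$ be the span of the eigenvectors of $J(Q)$ with eigenvalue at most $q$.

**Lemma 7.** *For an integer $q\ge 18e\,tw$, we have $\dim\mathcal V_q\le d^{2q}$. Modify Algorithm 1 to test after each sample whether the register lies in $\mathcal V_q$, and to abort if it does not. This changes the output distribution by at most $2t\,2^{-q/2}$ in total variation.*

*Proof.* The vector $v_0$ is an eigenvector of every $J_{xy}$ except those with $y\le m<x$. By the Poincaré–Birkhoff–Witt theorem, $\mathcal Q_\Lambda$ is spanned by products of these exceptional operators applied to $v_0$. Each of them raises $J(Q)$ by one. Thus $\dim\mathcal V_q\le(dm+1)^q\le d^{2q}$.

In the unmodified run, imagine keeping the discarded samples. The sum of $J(Q)$ and the projectors $Q$ on the first $i$ samples is conserved during the first $i$ steps. Its summands are nonnegative and commute. Initially it is binomially distributed with mean at most $9tw$. Therefore $\omega_i$ has weight at most $(9e\,tw/q)^q\le2^{-q}$ outside $\mathcal V_q$.

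By the gentle measurement lemma, projecting $\omega_i$ onto $\mathcal V_q$ changes it by at most $2\cdot2^{-q/2}$ in trace norm. Channels and projections contract the trace norm, so these errors add over the $t$ steps. ∎

### C. Complexity with respect to trace distance

> **Algorithm 2: Tomography with the square register**
>
> **Parameters:** $s$, $\epsilon_1=c_0\epsilon$, $w=\max\{\eta,\epsilon_1/\sqrt\kappa\}$, and $t=\min\{r^2,\lceil s/w\rceil\}$.
>
> 1. Find $\sigma$ by Lemma 5. Compute $P,Q,F$, and filter all further samples by $F$.
> 2. Filter also by $P$, and estimate $\tau_P$ to operator norm error $\epsilon_1/r$ by Lemma 4 with $b=s$. Let $\hat\tau_P$ be a closest matrix to this estimate, in operator norm, with $0\preceq\hat\tau_P\preceq2P/r$.
> 3. If $d\le2r$, set $\hat B=0$. Otherwise let $\hat K$ be the average output of $\lceil160dr^3/(t\epsilon_1)^2\rceil$ runs of Algorithm 1. Set $\hat B=\hat K\hat A^{-1}$, where $\hat A=\sum_{i<t}(P-\hat\tau_P/m)^i$.
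> 4. Output a state $\hat\rho$ closest in trace norm to $\tilde\rho=F^{-1}(\hat\tau_P+\hat B+\hat B^\dagger)F^{-1}$.

**Theorem 8.** *There is an absolute constant $c_0>0$ with the following property. Let $0<\epsilon\le1$, $0\le\eta\le c_0\epsilon$, $s\in\{1,\dots,r^2\}$ and $\kappa=r/\sqrt s$. A streaming algorithm learns every state in $\mathcal D(d,r,\eta)$ to trace distance $\epsilon$, with probability at least $2/3$, using*

$$n=O\Big(\frac{dr}{\epsilon^2}\Big(1+\frac{\kappa r}d+\kappa^2\eta+\kappa^{3/2}\epsilon\Big)\Big)\ \text{samples and}\ \ S=O\Big(\Big(s+\ln\frac d\epsilon\Big)\ln d\Big)\ \text{qubits}.$$

*Proof.* **Accuracy.** Apply Lemma 5, Lemma 4 with $u=3$, and Lemma 6 with Chebyshev's inequality. With probability at least $0.87$, equation (5) holds and

$$\|\hat\tau_P-\tau_P\|\le2\epsilon_1/r,\qquad\|\hat K-BA\|_2\le t(\epsilon_1+33w)/\sqrt r .$$

The bounds concerning $B$ are needed only when $d>2r$. In that case $\|\hat\tau_P\|/m\le1/r^2\le1/t$, so $\hat A\succeq\sum_{i<t}(1-i/t)P\succeq tP/2$. Telescoping the powers gives

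$$\|A-\hat A\|\le\frac{t^2}{2m}\|\hat\tau_P-\tau_P\|\le\frac{t\epsilon_1}2 .$$

Since $\hat B-B=\big(\hat K-BA+B(A-\hat A)\big)\hat A^{-1}$, we obtain $\|\hat B-B\|_2\le C(\epsilon_1+w)/\sqrt r$. Hölder's inequality and (6) then give

$$\|\tilde\rho-\rho\|_1\le5r\|\hat\tau_P-\tau_P\|+2\sqrt{5r}\,\|\hat B-B\|_2+9w\le C_1(\epsilon_1+w)$$

for an absolute constant $C_1$. We have $w\le c_0\epsilon$ and $T(\hat\rho,\rho)\le\|\tilde\rho-\rho\|_1$. It therefore suffices to take $c_0=\min\{\frac14,\frac1{2C_1}\}$.

**Samples.** Step 1 uses $O(\kappa dr/w)=O(\kappa^{3/2}dr/\epsilon)$ samples, and step 2 uses $O(\kappa r^2/\epsilon^2)$. Since $1/t\le1/r^2+w/s$, step 3 uses

$$O\Big(\frac{dr^3}{t\epsilon^2}\Big)=O\Big(\frac{dr}{\epsilon^2}(1+\kappa^2w)\Big).$$

The bound $\kappa^2w\le\kappa^2\eta+\kappa^{3/2}\epsilon$ gives the stated value of $n$.

**Memory.** Put $q=\lceil70s+2\log_2(200n)\rceil$. Abort if a batch contains more than $q$ present qudits or if a required filter is not a well-defined contraction. Truncate Algorithm 1 as in Lemma 7, which applies because $tw\le5s/4$. The stored system then never has dimension above $d^{2q}$.

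While the earlier estimates are correct, the filters are valid and a batch overflows with probability at most $2^{-q}$. These changes therefore reduce the success probability by at most $n2^{-q}+2n2^{-q/2}\le0.02$. Appendix B makes the outcome sets finite. Since $\ln n=O(\ln(d/\epsilon))$, the memory bound follows. ∎

## VI. A lower bound on the memory complexity

We purify each sample by a reference qudit. The sensitivity of the transcript to the unknown state is governed by the one-body matrix of the references, conditioned on the transcript [6, 9]. For $t$-coherent algorithms, the contributions of different batches to this matrix are orthogonal. A persistent memory destroys the orthogonality. We restore it, up to an error controlled by $S$, by measuring a small fraction of the references. These measurements occur only in the analysis.

### A. Thinning a block of references

Fix positive integers $b,\ell$. A *site* is a system with Hilbert space $\mathcal H=\bigoplus_{a=0}^b\mathcal H_a$. Here $\mathcal H_a\subseteq(\mathbb C^D)^{\otimes a}$ is the sum of the ranges of those $\Pi_\lambda$ for which $\lambda$ fits in an $\ell\times\ell$ square. By (F1), the one-body matrix of a site satisfies $0\preceq N\preceq\ell I$, and $J(X^2)\preceq\ell\|X\|_2^2I$ on $\mathcal H$ for Hermitian $X$. The one-body matrix of several sites is the sum of their one-body matrices.

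Let $0<\delta\le\frac12$. To *thin* a site, measure $a$, select each of its qudits independently with probability $\delta$, and apply the Gaussian measurement to the selected qudits. By (F2), the unselected qudits again form a site.

**Lemma 9.** *Thin each of $k$ sites in an arbitrary joint state, with outputs $Z_1,\dots,Z_k$. Let $N'$ be the one-body matrix of the remaining sites conditioned on these outputs, and put*

$$\Delta=\frac1\delta\sum_{j=1}^kZ_j-\frac{N'}{1-\delta}.$$

*For Hermitian $X$ with $\|X\|\le\delta/2$, we have $\mathbb Ee^{\operatorname{Tr}X\Delta}\le\exp(3k\ell\|X\|_2^2/\delta^2)$.*

*Proof.* By Jensen's inequality, $e^{-\operatorname{Tr}XN'/(1-\delta)}$ is at most the expectation of $e^{-J(X)/(1-\delta)}$ in the conditional state of the remaining sites. Hence $\mathbb Ee^{\operatorname{Tr}X\Delta}$ is at most the expectation of $O^{\otimes k}$ in the initial state, where $O\succeq0$ is the Heisenberg-picture image of $e^{\operatorname{Tr}XZ/\delta}e^{-J(X)/(1-\delta)}$ under the thinning of one site.

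By (F2), the diagram of the selected qudits has at most $\ell$ rows. Apply (3) and sum over the selected subset. As quadratic forms on $\mathcal H_a$, this gives

$$O\preceq e^{\ell\|X\|_2^2/\delta^2}\Big(\delta(I-X/\delta)^{-1}+(1-\delta)e^{-X/(1-\delta)}\Big)^{\otimes a}.$$

For real $|x|\le\delta/2$, the linear terms cancel:

$$\frac\delta{1-x/\delta}+(1-\delta)e^{-x/(1-\delta)}\le1+\frac{2x^2}\delta+\frac{x^2}{1-\delta}\le e^{3x^2/\delta}.$$

The tensor power is therefore at most $e^{3J(X^2)/\delta}\preceq e^{3\ell\|X\|_2^2/\delta}I$ on $\mathcal H_a$. The claim follows from $\delta^{-2}+3\delta^{-1}\le3\delta^{-2}$. ∎

### B. Streams with bounded memory

Fix a projector $Q$ on $\mathbb C^D$ and a number $0<w\le1$. We isolate the properties of a streaming algorithm that survive thinning.

**Definition 10.** A *process of length $k$* is a joint state of sites $R_1,\dots,R_k$ and classical random variables $\Theta_1,\dots,\Theta_k$, each $\Theta_j$ determining the earlier ones, such that:

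- **(a)** for $j<k$, the system $R_{>j}$ is independent of $(\Theta_j,R_{\le j})$;
- **(b)** for $j<k$, the conditional mutual information satisfies $I(R_{\le j}:\Theta_kR_{>j}\mid\Theta_j)\le2S$;
- **(c)** the unconditioned one-body matrix $N$ of each site satisfies $\operatorname{Tr}QN\le wb$.

The *fluctuation* $Y$ of a process is the one-body matrix of all its sites conditioned on $\Theta_k$, minus its mean. Let $\Phi(k)$ be the supremum of $\mathbb E\|QY\|_2^2$ over processes of length $k$.

**Lemma 11.** *For $k=2^L$, we have $\Phi(k)\le Ck\ell(wb+SL^4)$.*

*Proof.* Every state of one site has $\|QN\|_2^2\le\ell\operatorname{Tr}QN$. Thus $\Phi(1)\le\ell wb$. We claim that for $0<\delta\le\frac12$,

$$\sqrt{\Phi(2k)}\le\frac{\sqrt{2\Phi(k)}}{1-\delta}+\frac{\sqrt{24k\ell S}}\delta.\tag{10}$$

Take a process of length $2k$ and write $\Theta=\Theta_{2k}$. Thin its first $k$ sites, with outputs $W=(Z_1,\dots,Z_k)$.

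*The two halves are processes.* The left half consists of the remaining sites $R_j'$ and the variables $(\Theta_j,Z_{\le j})$, for $j\le k$. The right half consists of the sites $R_{k+j}$ and the variables $(\Theta_{k+j},W)$. Property (a) is inherited because thinning acts on each site separately. Property (c) is inherited because thinning multiplies the mean one-body matrix by $1-\delta$.

For (b), the chain rule and data processing give

$$I(R'_{\le j}:\Theta_kZ_{>j}R'_{>j}\mid\Theta_jZ_{\le j})\le I(R_{\le j}:\Theta R_{>j}\mid\Theta_j)\le2S,$$

$$I(R_{k+1}\cdots R_{k+j}:\Theta R_{>k+j}\mid\Theta_{k+j}W)\le I(R_{\le k+j}:\Theta R_{>k+j}\mid\Theta_{k+j})\le2S .$$

*Their fluctuations are orthogonal.* Call the two fluctuations $Y'$ and $Y''$. The matrix $Y'$ is a function of $(\Theta_k,W)$. By (a), $\mathbb E[Y''\mid\Theta_k,W]=0$. Hence

$$\mathbb E\Big\|Q\Big(\frac{Y'}{1-\delta}+Y''\Big)\Big\|_2^2\le\frac{2\Phi(k)}{(1-\delta)^2}.\tag{11}$$

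*They approximate the original fluctuation.* Define $\Delta$ as in Lemma 9, applied to the first $k$ sites conditioned on $\Theta_k$. It is a function of $(\Theta_k,W)$. Put $\bar\Delta=\mathbb E[\Delta\mid\Theta]$. By Lemma 3, $\mathbb E[\delta^{-1}\sum_jZ_j\mid\Theta]$ is the one-body matrix of the original first $k$ sites conditioned on $\Theta$. Its mean equals that of $N'/(1-\delta)$. Therefore

$$Y=\mathbb E\Big[\frac{Y'}{1-\delta}+Y''\,\Big|\,\Theta\Big]+\bar\Delta.\tag{12}$$

The matrix $\bar\Delta$ is a difference of two positive matrices of norm at most $2k\ell$, so $\|\bar\Delta\|\le2k\ell$. For each value of $\Theta$, we may thus use $X=\delta^2\bar\Delta/(6k\ell)$ in Lemma 9. The Donsker–Varadhan inequality $\mathbb E_pf-\ln\mathbb E_{p'}e^f\le D_{\rm KL}(p\|p')$ gives

$$\frac{\delta^2\|\bar\Delta\|_2^2}{12k\ell}=\operatorname{Tr}X\bar\Delta-\frac{3k\ell\|X\|_2^2}{\delta^2}\le D_{\rm KL}\big(p_{W|\Theta}\,\|\,p_{W|\Theta_k}\big).$$

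The mean of the right side is $I(W:\Theta\mid\Theta_k)$, which is at most $2S$ by (b). Thus $\mathbb E\|\bar\Delta\|_2^2\le24k\ell S/\delta^2$. Together with (11), (12), Jensen's inequality and the triangle inequality, this proves (10).

Finally, let $f(k)=\sqrt{\Phi(k)/k}$. Equation (10) reads $f(2k)\le f(k)/(1-\delta)+\sqrt{12\ell S}/\delta$. For $L\ge1$, iterate it $L$ times with $\delta=1/(L+1)$ to obtain

$$f(2^L)\le e\big(\sqrt{\ell wb}+L(L+1)\sqrt{12\ell S}\big).\qquad∎$$

For an algorithm with $n$ samples and $S$ qubits, write

$$\bar S=S(1+\log_2n)^4 .$$

**Lemma 12.** *Run the algorithm on $n$ independent samples, each purified by a reference with marginal $\tau$ on $\mathbb C^D$. Suppose that $\operatorname{Tr}Q\tau\le w$. Let $Y$ be the one-body matrix of the references conditioned on the transcript, minus $n\tau$. Then*

$$\mathbb E\|QY\|_2^2\le Cn\big(\sqrt{w\bar S}+\|\tau\|\bar S\big).$$

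*Proof.* Put $b=\min\{n,\lceil\bar S/w\rceil\}$ and $\ell=\lceil C'(\sqrt{\bar S/w}+\|\tau\|\bar S/w)\rceil$, with $C'$ a large constant. Let $k$ be the least power of two with $kb\ge n$, so that $kb<2n$. Append ignored samples until there are $kb$ of them. This does not change $Y$.

Group the references into $k$ consecutive blocks of size $b$. Let $\Theta_j$ be the transcript after block $j$. Properties (a) and (c) hold for these blocks. Given $\Theta_j$, the later outcomes and references are obtained from $\mathsf M$ and fresh systems. Hence the information in (b) is at most $I(R_{\le j}:\mathsf M\mid\Theta_j)\le2S\ln2$.

To turn each block into a site, measure its diagram, and discard all its qudits if the diagram does not fit in an $\ell\times\ell$ square. This local channel preserves (a)–(c). By Lemma 1, a block is discarded with probability at most $2^{1-\ell}\le w/n^2$. Measuring the diagram does not change one-body matrices, so the change in $Y$ has mean squared Frobenius norm at most $(kb)^2w/n^2\le4w$.

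If $k>1$, then $wb\ge\bar S\ge S(\log_2k)^4$. For every $k$, Lemma 11 therefore gives $\mathbb E\|QY\|_2^2\le Ck\ell wb+8w\le Cn\ell w$, which is the claim. ∎

### C. Complexity with respect to trace distance

Let $1\le r_1\le d_1$ with $D=r_1+d_1\le d$, and let $0<w\le1$. On $\mathbb C^D=\mathbb C^{r_1}\oplus\mathbb C^{d_1}\subseteq\mathbb C^d$, let $P$ and $Q$ project onto the two summands. For $B\in\mathbb C^{d_1\times r_1}$ with $\|B\|\le1$, define

$$\rho_B=\frac1z\left[\frac1{r_1}\begin{pmatrix}I&B^\dagger\\B&BB^\dagger\end{pmatrix}+\frac w{d_1}Q\right],\qquad z=1+w+\frac{\|B\|_2^2}{r_1}\in[1,3].$$

This is a rank-$r_1$ matrix plus noise of weight at most $w$. Thus $\rho_B\in\mathcal D(d,r_1,w)$. It also satisfies $\operatorname{rank}\rho_B=D$ and $\|\rho_B\|\le3/r_1$.

Put $\varphi(u)=\min\{u,\sqrt u\}$. We pass from Lemma 12 to a sample bound through a log-Sobolev inequality and Fano's inequality, following [9, 21].

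**Lemma 13.** *There is an absolute constant $\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$, every streaming algorithm that learns all $\rho_B$ to trace distance $\epsilon$ with probability at least $2/3$ satisfies*

$$n\ge c\,\frac{d_1r_1}{\epsilon^2}\,\varphi\Big(\frac{r_1^2w}{\bar S}\Big).$$

*Proof.* **Fisher information.** Write $\rho_B=\Gamma\Gamma^\dagger$, where

$$\Gamma=z^{-1/2}\begin{pmatrix}I/\sqrt{r_1}&0\\B/\sqrt{r_1}&\sqrt{w/d_1}\,I\end{pmatrix}.$$

Purify each sample as $\sum_j\Gamma|j\rangle\otimes|j\rangle$. The reference marginal $\tau=(\Gamma^\dagger\Gamma)^{\mathsf T}$ satisfies $\operatorname{Tr}Q\tau\le w$ and $\|\tau\|\le3/r_1$.

Let a transcript $\Theta$ have POVM element $E_\Theta$ and probability $p_B(\Theta)$. All $\rho_B$ have the same support, so we may restrict to transcripts with $p_B(\Theta)>0$ for all $B$. The conditional state of the references is $(\Gamma^{\dagger\otimes n}E_\Theta\Gamma^{\otimes n})^{\mathsf T}/p_B(\Theta)$.

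Differentiate in a direction $V$, regarded as a lower-left block matrix. Direct computation gives

$$\partial_V\rho_B=\Gamma H\Gamma^\dagger,\qquad H=g(V+V^\dagger)-\frac{\partial_Vz}zI,\qquad g=\sqrt{\frac{d_1}{wr_1}} .$$

Hence $\partial_V\ln p_B(\Theta)=\operatorname{Tr}[H^{\mathsf T}(Y+n\tau)]$. Here $\operatorname{Tr}H^{\mathsf T}\tau=\operatorname{Tr}\partial_V\rho_B=0$ and $\operatorname{Tr}Y=0$. The derivative therefore equals $2g\operatorname{Re}\operatorname{Tr}V^{\mathsf T}Y$. By Lemma 12, for every $B$,

$$\mathbb E\|\nabla_B\ln p_B(\Theta)\|_2^2=4g^2\,\mathbb E\|QYP\|_2^2\le\frac{Cnd_1}{\varphi(r_1^2w/\bar S)}.\tag{13}$$

**Information available.** Put $\beta=C_3\epsilon$ and $v=\beta^2/(C_2d_1)$. Give $B$ the density proportional to $e^{-\|B\|_2^2/v}$ on the convex set $\|B\|\le\beta$. Choose $C_2$ so that the unrestricted Gaussian lies in this set with probability at least $\frac12$. The constant $C_3$ is chosen below, and $\epsilon_0=1/C_3$.

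By the Bakry–Émery criterion [22], this prior satisfies $\operatorname{Ent}(f)\le\frac v4\mathbb E[\|\nabla f\|_2^2/f]$ for smooth positive $f$. Apply it to $f(B)=p_B(\Theta)$ and sum over transcripts. With (13), this gives

$$I(B:\Theta)\le\frac{C\beta^2n}{\varphi(r_1^2w/\bar S)}.\tag{14}$$

**Information required.** Suppose that two states $\rho_B,\rho_{B'}$ in the support of the prior are within trace distance $\epsilon$ of the same estimate. Then $\|\rho_B-\rho_{B'}\|_1\le4\epsilon$. Since $\operatorname{Tr}P\rho_B=1/z$ and $Q\rho_BP=B/(zr_1)$,

$$\|B-B'\|_1\le z\Big(\Big\|\frac Bz-\frac{B'}{z'}\Big\|_1+\Big|\frac1z-\frac1{z'}\Big|\,\|B'\|_1\Big)\le24r_1\epsilon .$$

It follows that $\|B-B'\|_2^2\le48r_1\epsilon\beta$.

Bounding the Gaussian density by its maximum shows that a Frobenius ball of radius $R$ has prior mass at most $2\big(eR^2/(vd_1r_1)\big)^{d_1r_1}$. A fixed estimate is thus correct on a set of prior mass at most $2(48eC_2/C_3)^{d_1r_1}$. This is at most $e^{-3d_1r_1}$ when $C_3$ is large. Data processing applied to the success event gives

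$$I(B:\Theta)\ge\tfrac23\cdot3d_1r_1-\ln2\ge d_1r_1 .$$

Comparison with (14) proves the lemma. ∎

**Theorem 14.** *Let $2\le r\le d$, $0\le\eta\le1$ and $0<\epsilon\le\epsilon_0$. Every streaming algorithm with $n$ samples and $S$ qubits that learns all states in $\mathcal D(d,r,\eta)$ to trace distance $\epsilon$, with probability at least $2/3$, satisfies*

$$n\ge\frac c{\epsilon^2}\max\Big\{r^2\,\varphi\Big(\frac{r^2}{\bar S}\Big),\ dr\,\varphi\Big(\frac{r^2\eta}{\bar S}\Big)\Big\}.$$

*Proof.* Take $r_1=\lfloor r/2\rfloor\ge r/3$ in Lemma 13. For the first term take $d_1=r_1$ and $w=1$, so that the hard states have rank at most $r$. For the second term, when $\eta>0$, take $d_1=d-r_1\ge d/2$ and $w=\eta$. ∎

**Theorem 15.** *Let $1\le r\le d$, $0<\epsilon\le\epsilon_0$ and $0\le\eta\le c_0\epsilon$. For every sufficiently large fixed $C_0$, the bounds (1) hold. In particular,*

$$\mathrm{MC}^*(\epsilon,d,r,\eta)=\tilde\Theta\Big(1+\frac{r^4}{d^2}+r^2\eta\Big)\qquad\text{whenever}\qquad\epsilon^{4/3}=O\Big(\eta+\frac{r^2}{d^2}+\frac1{r^2}\Big).$$

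*Proof.* For the upper bound, apply Theorem 8 with

$$s=\min\big\{r^2,\ \lceil r^4/d^2+r^2\eta+r^2\epsilon^{4/3}\rceil\big\}.$$

Each of $\kappa r/d$, $\kappa^2\eta$ and $\kappa^{3/2}\epsilon$ is then at most $1$, so $n=O(dr/\epsilon^2)$.

The lower bound is trivial for $r=1$, since $S\ge1$. For $r\ge2$ and $n\le C_0dr/\epsilon^2$, Theorem 14 gives $\varphi(r^2/\bar S)\le CC_0d/r$ and $\varphi(r^2\eta/\bar S)\le CC_0$. For $x\ge1$, the inequality $\varphi(u)\le x$ implies $u\le x^2$. Hence

$$\bar S\ge cC_0^{-2}\big(r^4/d^2+r^2\eta\big).$$

Finally, $\bar S=O(S\ln^4(d/\epsilon))$. ∎

## VII. Discussion

The number of samples that must be measured jointly and the number of qubits that must be stored are different resources. The first is $\Theta(r^2)$ at every small accuracy [2]. The second decreases with the tail weight and with the ratio $r/d$. For $r\le\sqrt d$ and $\epsilon\le r^{-2}$, it is $O(\ln d\,\ln(d/\epsilon))$. In the hard states for the term $r^2\eta$, the noise is known up to normalization. Its memory cost therefore does not come from having to learn it.

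Several questions remain open. We have not shown that the term $r^2\epsilon^{4/3}$ is necessary at exact rank $r$. It arises because a small-memory algorithm leaves light eigenvectors unresolved in Lemma 5, and these then behave like a tail. A matching lower bound would have to show that every algorithm suffers from this effect. Away from the optimal sample complexity, the tail terms in Theorems 8 and 14 also differ: they scale as $\kappa^2\eta$ and $\kappa\sqrt\eta$ once these exceed one. Finally, we have not optimized the logarithmic factors, and we make no claim about gate complexity or classical memory.

## References

1. Y. Hu, E. Cervero-Martín, E. Theil, L. Mančinska and M. Tomamichel, *Sample optimal and memory efficient quantum state tomography*, arXiv preprint (October 2024).
2. A. Nayak and X. Zhou, *Optimal low-rank quantum state tomography with bounded-sample joint measurements*, arXiv:2609.10514.
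3. T. Scharnhorst, J. Spilecki and J. Wright, *Optimal lower bounds for quantum state tomography*, arXiv preprint (2025).
4. R. O'Donnell and J. Wright, *Efficient quantum tomography*, STOC (2016).
5. J. Haah, A. W. Harrow, Z. Ji, X. Wu and N. Yu, *Sample-optimal tomography of quantum states*, arXiv:1508.01797.
6. S. Chen, J. Li and A. Liu, *An optimal tradeoff between entanglement and copy complexity for state tomography*, arXiv:2402.16353.
7. A. Pelecanos, J. Spilecki and J. Wright, *The debiased Keyl's algorithm: a new unbiased estimator for full state tomography*, arXiv:2510.07788.
8. A. Pelecanos, J. Spilecki, E. Tang and J. Wright, *Mixed state tomography reduces to pure state tomography*, arXiv:2511.15806.
9. U. Keskin, J. Luo, M. Majid and M. Radzihovsky, *Tight lower bounds for state tomography with limited entanglement*, arXiv:2609.05718.
10. S. Chen, J. Cotler, H.-Y. Huang and J. Li, *Exponential separations between learning with and without quantum memory*, FOCS (2021).
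11. S. Chen, W. Gong and Q. Ye, *Optimal tradeoffs for estimating Pauli observables*, arXiv:2404.19105.
12. S. Arunachalam and L. Schatzki, *Optimal stabilizer testing and learning with limited quantum memory*, arXiv:2607.02444.
13. E. Oja, *Simplified neuron model as a principal component analyzer*, J. Math. Biol. **15**, 267 (1982).
14. S. Lloyd, M. Mohseni and P. Rebentrost, *Quantum principal component analysis*, Nat. Phys. **10**, 631 (2014).
15. F. G. S. L. Brandão and A. W. Harrow, *Quantum de Finetti theorems under local measurements with applications*, STOC (2013).
16. N. J. Bouman and S. Fehr, *Sampling in a quantum population, and applications*, CRYPTO (2010).
17. R. Goodman and N. R. Wallach, *Symmetry, Representations, and Invariants* (Springer, 2009).
18. A.-A. A. Jucys, *Symmetric polynomials and the center of the symmetric group ring*, Rep. Math. Phys. **5**, 107 (1974).
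19. S. Chen, B. Huang, J. Li, A. Liu and M. Sellke, *When does adaptivity help for quantum state learning?*, FOCS (2023).
20. S. T. Flammia and R. O'Donnell, *Quantum chi-squared tomography and mutual information testing*, Quantum **8**, 1381 (2024).
21. E. Aras, K.-Y. Lee, A. Pananjady and T. A. Courtade, *A family of Bayesian Cramér–Rao bounds, and consequences for log-concave priors*, ISIT (2019).
22. D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators* (Springer, 2014).
23. E. Andersson and D. K. L. Oi, *Binary search trees for generalized measurements*, Phys. Rev. A **77**, 052104 (2008).

## Appendix A: Some combinatorics

*Proof of Lemma 1.* Draw $b$ independent letters with probabilities given by the eigenvalues of $\tau$, each letter being absent with probability $1-\operatorname{Tr}\tau$. The diagram $\lambda$ is distributed as the Robinson–Schensted–Knuth shape of the resulting word [4]. Its number of rows is the length of the longest strictly decreasing subsequence. Its first row is the length of the longest weakly increasing subsequence.

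Any $j$ given positions are present and strictly decreasing with probability at most $(\operatorname{Tr}\tau)^j/j!$. They are present and weakly increasing with probability

$$\frac1{j!}\sum_{\pi\in S_j}\ \prod_{\text{cycles }c\text{ of }\pi}\operatorname{Tr}\tau^{|c|}\ \le\ \frac1{j!}\sum_{\pi\in S_j}\|\tau\|^{\,j-\mathrm{cyc}(\pi)}=\frac1{j!}\prod_{i=0}^{j-1}(1+i\|\tau\|),$$

where $\mathrm{cyc}(\pi)$ is the number of cycles. A union bound and $\binom bj/j!\le(e^2b/j^2)^j$ give both claims. ∎

## Appendix B: Algorithmic implementation

The Gaussian measurement has a continuous outcome. Replace $Z$ by its nearest point in a fine finite grid of Hermitian matrices, and add one outcome for values outside a large ball. This coarse-graining is a finite POVM on the same system. Outside an event of arbitrarily small probability, it changes each estimate by an arbitrarily small amount. Enlarging the sample counts by a constant factor leaves room for this error in every step of Algorithm 2.

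A finite instrument can be implemented with one reusable ancilla qubit. Refine it so that each outcome has one Kraus operator $K$. Realize the POVM $\{K^\dagger K\}$ by a binary tree of two-outcome measurements [23], as in the recursive construction of [1]. By the polar decomposition, an outcome-dependent unitary then produces the required post-measurement state. An algorithm with $S$ qubits in our model therefore uses at most $S+\lceil\log_2d\rceil+1$ qubits at any time, including the current sample. Conversely, any algorithm that uses at most $S$ qubits at any time keeps at most $S$ qubits between samples. Theorem 15 thus also holds under the memory accounting of [1].
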